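# Minimax estimation of an unknown transformation with ultra-high dimensional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank based screening selects predictors in the model $H(Y)=X^T\beta+\varepsilon$ without estimating the transformation $H$. In this paper we determine how well $H$ can be estimated when the error law is unknown and $\beta\in\mathbb R^p$ is $s$-sparse. We assume that $H$ and the error distribution function have positive slopes and $r\ge4$ derivatives, that the index $X^T\beta$ is bounded, that sparse linear forms have bounded kurtosis, and that $s\log(ep)\le n^\zeta$ with $\zeta<1/2-1/r$. No predictor needs to be continuous.

The rate is governed by two cutoff frequencies, both read off the characteristic function of the index. The first does not depend on $p$. The second is the first frequency at which the index comes within the screening threshold, about $(s\log p/n)^{1/2}$, of a lattice. A single estimator, not claimed to run in polynomial time, attains the resulting rate on every such design. For $p\ge n$, $s\ge2$ and $s\log p\ge n^{1/(2r-1)}$, we prove a minimax lower bound over the designs whose index is at least half as far from every relevant lattice as a given law. It matches the upper bound apart from a factor of order $\log^5n$ in the threshold. In this regime we obtain a necessary and sufficient condition for root-$n$ estimation, and a transition at which the dimension alone destroys consistency.

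## 1. Introduction

Regression problems with far more predictors than observations are now common, and screening [Fan and Lv (2008)] is a standard first step in their analysis. Li, Peng, Zhang and Zhu (2012) based this step on the Kendall correlation and thereby extended it to the transformation model
$$H(Y_i)=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Here $H$ is unknown and increasing, and the error is independent of the predictors, with unknown distribution function $F$. Their setting has two notable features: the dimension may be exponential in a power of $n$, and predictors may be categorical. They avoid estimating $H$, out of concern that a nonparametric step would be costly in such dimensions. But $H$ is needed as soon as effects are to be expressed on the scale of the response. We ask what estimating it really costs.

Root-$n$ estimators of $H$ were constructed by Horowitz (1996), Ye and Duan (1997), Chen (2002) and, in a larger model, Chiappori, Komunjer and Kristensen (2015). These results fix the dimension and require a continuously distributed covariate. In growing dimensions, Tan (2016), Han et al. (2017), Fan et al. (2020) and Rejchel and Bogdan (2020) estimate $\beta$ while treating $H$ as a nuisance. Klaassen, Kueck and Spindler (2017) estimate a transformation from a parametric family. To our knowledge, the minimax rate for a nonparametric $H$ with unknown $F$ has not been determined in high dimensions, or for a general law of the index.

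Some condition on the index $V=X^T\beta$ is needed. If $V$ lives on a lattice, a periodic distortion of $H$ can be absorbed by $F$; this goes back to Levine (1970) and Ridder (1990). We show that proximity to lattices controls the whole problem, in two different ways.

First, an oscillation of $H$ is hard to see when $V$ is close to the lattice of the same period. This gives a cutoff frequency $M_n$ that does not depend on $p$. Second, the small part of $V$ that keeps it off the lattice may be carried by predictors too weak to be found among $p$ candidates. This gives a second cutoff $K$. The minimax rate is $(M_n\wedge K)^{-r}$, in the sense and under the conditions of Theorem 2. Thus the dimension is free up to a threshold, beyond which it can change the polynomial rate or rule out consistency.

Several of our tools come from elsewhere. Newton iteration with small divisors is classical for commuting circle maps [Moser (1990)], and small divisors determine the rates in boxcar deconvolution [Johnstone and Raimondo (2004)]. The cutoff $K$ resembles the least common denominator of Rudelson and Vershynin (2008). One-step correction with sample splitting follows Bickel (1982), and the sparse mixture in the lower bound follows Ingster, Tsybakov and Verzelen (2010).

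Section 2 defines the two cutoffs, and Section 3 states the results. Section 4 describes the estimator, and Section 5 concludes. The proofs are in the Appendix.

## 2. Lattice structure of the index

### 2.1. The loss

The observations in (1.1) are i.i.d. Since $H$ is at best determined up to an increasing affine map, we standardize it. For a function $g$, let $g^\circ$ be $g$ centered and scaled to have integral zero and norm one in $L^2[0,1]$. The loss of an estimator $\hat H$ is $\|\hat H-H^\circ\|_{L^2[0,1]}$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $W^r(A)$ for the $L^2$ Sobolev space of order $r$ on an interval $A$.

### 2.2. Two cutoff frequencies

Let $V'$ be an independent copy of $V$. Define
$$d(\omega)^2=1-|\mathrm Ee^{\mathrm i\omega V}|^2=\mathrm E\{1-\cos\omega(V-V')\},\qquad d_m=\min_{m\le\omega\le m+1}d(\omega),\quad m\ge1.$$
Thus $d(\omega)$ is the standard deviation of $e^{\mathrm i\omega V}$, and for any two variables
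$$|d(\omega;V_1)-d(\omega;V_2)|\le\omega\|V_1-V_2\|_2.\tag{2.1}$$
Fixing a favorable value $v_0$ of $V'$ also gives
$$\|\operatorname{dist}(V,\ v_0+2\pi\mathbb Z/\omega)\|_2\le3d(\omega)/\omega.\tag{2.2}$$
So $d_m/m$ measures the distance of $V$ from lattices of frequency about $m$. Put
$$\Delta_M=1+\sum_{1\le m<M}\frac1{m^2d_m^2},\qquad M_n=\max\{M\in\mathbb N:M^{2r}\Delta_M\le n\},$$
$$K(x)=\min\{m\ge1:d_m\le mx\},\qquad \gamma_n=\Big\{\frac{s\log(ep)+n^{1/(2r-1)}}n\Big\}^{1/2}.$$

Informally, the component of $H$ at frequency $m$ can be estimated with standard error $1/(\sqrt n\,md_m)$, and $M_n$ balances the accumulated variance against the bias $M^{-r}$. The value $K(\gamma_n)$ is the first frequency at which the distance from a lattice falls below the screening threshold.

## 3. Minimax properties

We use the following conditions. The design, $s$ and $p$ may change with $n$.

**(C1)** The integer $r\ge4$ and the number $\zeta\in(1/(2r-1),\,1/2-1/r)$ are fixed. The vector $\beta$ is $s$-sparse, and $s\log(ep)\le n^\zeta$.

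**(C2)** For fixed $0<\sigma\le1/4$ and $L\ge1/\sigma$, we have $\mathrm EX=0$, $\operatorname{Var}V=\sigma^2$ and $|V|\le1$. Moreover, $\|X^T\beta'\|_4\le L\|X^T\beta'\|_2<\infty$ for every $2s$-sparse $\beta'$.

**(C3)** The pair $(H,F)$ belongs to a fixed family $\mathcal P$ of increasing bijections $H:\mathbb R\to\mathbb R$ and $F:\mathbb R\to(0,1)$. On each compact interval, the $W^r$ norms of $H$ and $F$ and the functions $1/H'$ and $1/F'$ are bounded uniformly over $\mathcal P$. The inverses $H^{-1}$ and $F^{-1}$ are uniformly bounded on compact subsets of their domains.

**Remark 1.** The value of $\operatorname{Var}V$ is a normalization, so the restriction on $V$ in (C2) is that the standardized index is bounded. We impose no density, elliptical symmetry, eigenvalue or minimum signal condition on the design.

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities above and on a confidence level when one appears.

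**Theorem 1.** *Let $\alpha\in(0,1)$ and $n\ge C$. Under (C1)–(C3), the estimator of Section 4 satisfies, with probability at least $1-\alpha$,*
$$\|\hat H-H^\circ\|_{L^2[0,1]}\le C\{M_n\wedge K(\gamma_n\log^5n)\}^{-r}.$$
*The bound also holds when $M_n$ and $K$ are computed from any law $\mu$ such that*
$$d_m(V)\ge d_m(\mu)/2\qquad\text{for all }m\le n^{1/(2r)}.\tag{3.1}$$

The estimator uses $r$, $s$, $\sigma$ and $\mathcal P$. It is given no other information on the design or on the law of the index.

For the lower bounds, let $F_0$ be the logistic distribution function. Let $\mathcal P_0$ consist of the pairs $(\mathrm{id}+a,\ F_0\circ(\mathrm{id}+b)^{-1})$ in which $a$ and $b$ have $W^r$ norm at most $c_0$ on every unit interval. Here $c_0>0$ is any fixed number small enough that the $C^2$ norms of $a$ and $b$ are at most $1/4$. The family $\mathcal P_0$ satisfies (C3).

**(C4)** $\mathcal P\supset\mathcal P_0$, $p\ge n$, $s\ge2$ and $s\log p\ge n^{1/(2r-1)}$.

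Let $\mu$ be a law on $[-1/2,1/2]$ with mean zero and variance $\sigma^2$. Let $\mathcal C(\mu)$ be the set of all models (1.1) that satisfy (C1)–(C3) and (3.1). Define $R_n(\mu)$ as the infimum of the numbers $x$ for which some estimator has loss at most $x$ with probability at least $4/5$ throughout $\mathcal C(\mu)$.

**Theorem 2.** *Let $n\ge C$.*

(i) *Fix any design and any $\beta$ satisfying (C2). Every estimator, even one that knows both, has loss at least $cM_n^{-r}$ with probability at least $1/4$ for some $(H,F)\in\mathcal P_0$.*

(ii) *Under (C1) and (C4), for every $\mu$ as above,*
$$c\{M_n\wedge K(c\gamma_n)\}^{-r}\le R_n(\mu)\le C\{M_n\wedge K(\gamma_n\log^5n)\}^{-r},$$
*where $M_n$ and $K$ are computed from $\mu$.*

**Remark 2.** The first cutoff limits every individual design. The second is a worst-case statement over $\mathcal C(\mu)$. By (3.1), the least favorable designs are not appreciably closer to a lattice than $\mu$ is. Their difficulty comes from the unknown support of $\beta$.

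The three corollaries below assume (C1) and (C4).

**Corollary 1.** *For fixed $\mu$, $R_n(\mu)=O(n^{-1/2})$ if and only if*
$$\sum_{m\ge1}(md_m)^{-2}<\infty.$$

The condition holds whenever $\mu$ has a nonzero absolutely continuous part, because then $\inf_md_m>0$. For such an index, $H$ can be estimated at the parametric rate even when $\log p$ is a power of $n$.

**Corollary 2.** *Let $\xi_1,\xi_2,\dots$ be independent random signs, let $\tau\le n^{-1/4}$, and let $\mu$ be the law of*
$$(\sigma^2-\tau^2)^{1/2}\xi_1+\tau(s-1)^{-1/2}(\xi_2+\dots+\xi_s).$$
*If $\tau\ge C\gamma_n\log^5n$, then $R_n(\mu)\asymp1/(\tau\sqrt n)$. If $\tau\le c\gamma_n$, then $R_n(\mu)\ge c$.*

**Remark 3.** As $\tau$ decreases through the screening threshold, the error jumps from $(s\log p)^{-1/2}$, up to logarithms, to a constant. The jump is caused by the dimension. If $\beta$ were known, Theorem 1 with $p=s=1$ would give the rate $1/(\tau\sqrt n)$ down to $\tau=Cn^{-(r-1)/(2r-1)}\log^5n$.

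**Corollary 3.** *Let $\mu$ be fixed, with $\nu=\max\{1,\limsup_m\log(1/d_m)/\log m\}<\infty$. If $\gamma_n=n^{-\kappa+o(1)}$, then*
$$\liminf_{n\to\infty}\frac{\log\{1/R_n(\mu)\}}{\log n}=\min\Big\{\frac r{2(r+\nu-1)},\ \frac{r\kappa}{\nu+1}\Big\}.$$

Thus the dimension changes this exponent exactly when $s\log p$ is a larger power of $n$ than $n^{(r-2)/(r+\nu-1)}$.

## 4. An iterative estimator

### 4.1. Notation

By moving a constant from $H$ to $F$, we may assume that $\int_0^1H=0$ throughout $\mathcal P$. Choose compact intervals $J\supset[0,1]$ and $I$, and a number $Z$, such that every transformation $h$ in $\mathcal P$ satisfies
$$[-3,3]\subset h(J)\subset[-Z,Z],\qquad h(I)\supset[-Z-14,Z+14].$$
Put $\Omega=[-Z-8,Z+8]$, $\ell=\log n$ and $\delta=\gamma_n\ell$.

A *candidate* is a triple $\theta=(h,G,v)$. Here $(h,G)\in\mathcal P$, and $v(x)$ is an $s$-sparse linear form truncated to $[-3/2,3/2]$. Its conditional distribution function is $\Psi_\theta(y,x)=G\{h(y)-v(x)\}$, and $\Psi'_\theta$ denotes the derivative in $y$.

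Fix a smooth nondecreasing function $\Phi$ that equals $0$ on $(-\infty,-3/4]$ and $1$ on $[-1/4,\infty)$. For a given $t\in[\sigma,3]$, write
$$\chi_w(u)=\Phi(u/t)-\Phi\{(u-w)/t\}.$$

### 4.2. The procedure

Use one third of the sample in Step 1. Divide another third into $T=\lceil\ell\rceil$ equal blocks, and use the last third as block $T+1$.

*Step 1.* Let $Q(\theta)$ be the sample mean of
$$\int_I\{\Psi_\theta^2+\Psi_\theta'^2-2\Psi_\theta\,1(Y_i\le y)\}(y,X_i)\,dy-2\Psi'_\theta(Y_i,X_i)1(Y_i\in I).$$
Let $\mathcal S$ be the set of candidates with $Q(\theta)\le\inf Q+\delta^2$ for which the sample means of $v$ and $v^2-\sigma^2$ lie in $[-\delta,\delta]$. Start from any member of $\mathcal S$.

*Step 2.* Given the current candidate, take a new block, of size $N$. Put $v_i=v(X_i)$ and
$$\hat\rho_i(u)=\frac{1\{h(Y_i)-v_i\le u\}-G(u)}{G'(u)},\qquad u\in\Omega.$$
Compute $\hat d_m$ and $\hat\Delta_M$ from the empirical law of the $v_i$. Let $M$ be the largest integer such that
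$$M^{2r}\hat\Delta_M\le n,\qquad \hat d_m\ge m\gamma_n\ell^4\quad\text{for all }m<M.\tag{4.1}$$

*Step 3.* Let $\mathcal N=\{(j,k):v_k-v_j\ge\sigma\}$. For $(j,k)\in\mathcal N$, put
$$t=v_k-v_j,\qquad w_i=v_i-v_j,\qquad q_\omega=N^{-1}\sum_i|e^{\mathrm i\omega w_i}-1|^2.$$
For an array $f=(f_1,\dots,f_N)$ of functions on $\Omega$, put $g_i(u)=f_i(u-v_j)-f_j(u-v_j)$. For $|z|\le Z$, define
$$\mathcal A^{jk}f(z)=\frac1t\int\chi_zg_k+\sum_\omega\sum_{i=1}^N\frac{e^{-\mathrm i\omega w_i}-1}{tNq_\omega}\int\{\chi_t(u)g_i(z+u)-e^{\mathrm i\omega w_i}\chi_{w_i}(u)g_k(z+u)\}e^{-\mathrm i\omega u}du,$$
where $\omega$ runs over $(2\pi/t)\mathbb Z$ with $0<|\omega|<M$. Let $\mathcal A$ be the average of $\mathcal A^{jk}$ over $\mathcal N$. The update is
$$h^+=h+(\mathcal A\hat\rho)\circ h\quad\text{on }J,$$
recentered so that $\int_0^1h^+=0$.

*Step 4.* On blocks $1,\dots,T$, replace the candidate by a member of $\mathcal S$ whose transformation is closest to $h^+$ in $L^2(J)$, to within $1/n$, and return to Step 2. On block $T+1$, output $\hat H=(h^+)^\circ$.

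If any step is undefined, output zero.

**Remark 4.** The operator $\mathcal A$ removes the first-order effect of errors in the index, apart from a change of scale. This is why $s\log p$ does not enter the variance. A product of the index error and the current error in $H$ remains. The second condition in (4.1) makes this product a contraction, and the iteration removes it.

## 5. Concluding remarks

This paper identifies the cost of estimating the transformation in the model underlying rank correlation screening. Under our conditions, the cost depends on the design through the distances of the index from lattices. It depends on the dimension through a comparison of those distances with the screening threshold.

Some questions remain open. Step 1 searches over supports, and we do not know whether the same rate is attainable in polynomial time. We have not treated unbounded indices or the range $s\log p\ge n^{1/2-1/r}$. It would also be of interest to remove the factor $\log^5n$ and locate the transition in Corollary 2 exactly.

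## Appendix: Proofs of theorems

### A.1. A difference identity

Write $\nabla_wa(u)=a(u+w)-a(u)$ and $\hat\chi(\xi)=\int\chi(u)e^{-\mathrm i\xi u}du$. For $|w|\le Z$, the functions $\chi_w$ have uniformly bounded supports and uniformly bounded derivatives of each order. Also $\int\chi_w=w$, $\chi_t(lt)=1(l=0)$ for integers $l$, and $\sum_l\chi_t(\cdot+lt)=1$. The last identity gives $\hat\chi_t(\omega)=0$ for nonzero $\omega\in(2\pi/t)\mathbb Z$.

**Lemma 1.** *For continuous $a$, real $w$ and $\omega\in(2\pi/t)\mathbb Z$,*
$$(e^{\mathrm i\omega w}-1)\int\chi_ta\,e^{-\mathrm i\omega u}du=\int\{\chi_t\nabla_wa-e^{\mathrm i\omega w}\chi_w\nabla_ta\}e^{-\mathrm i\omega u}du.$$
*In particular, $\int\chi_t\nabla_wa=\int\chi_w\nabla_ta$.*

*Proof.* Change variables in the shifted terms and use $e^{\mathrm i\omega t}=1$. The right side becomes
$$\int\big[e^{\mathrm i\omega w}\chi_t(u-w)-\chi_t(u)-e^{\mathrm i\omega w}\{\chi_w(u-t)-\chi_w(u)\}\big]a(u)e^{-\mathrm i\omega u}du.$$
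By the definition of $\chi$, we have $\chi_w(u-t)-\chi_w(u)=\chi_t(u-w)-\chi_t(u)$. This proves the identity. ∎

### A.2. The candidate set

For a candidate $(h,G,v)$, put
$$a=H\circ h^{-1}-\mathrm{id},\qquad b=F^{-1}\circ G-\mathrm{id},\qquad\eta(x)=x^T\beta-v(x),$$
$$\rho(u,x)=a\{u+v(x)\}-b(u)-\eta(x),\qquad D=\|h-H\|_{L^2(J)}.$$
By (C3) and the chain rule, $a$ and $b$ have bounded $W^r$ norms on compact intervals, and $1+a'$ and $1+b'$ are bounded below there. Direct substitution gives
$$\mathrm P\{h(Y)-v(X)\le u\mid X=x\}=F\{u+b(u)+\rho(u,x)\},\qquad G(u)=F\{u+b(u)\}.\tag{A.1}$$

**Lemma 2.** *With probability tending to one, uniformly under (C1)–(C3), the set $\mathcal S$ contains the true parameter and each of its members satisfies*
$$\mathrm E\|\rho(\cdot,X)\|^2_{W^1(\Omega)}\le C\delta^2,\qquad\|\eta(X)\|_4\le C\delta,\tag{A.2}$$
$$\|a\|_{L^2[-Z-10,Z+10]}+\|b\|_{L^2(\Omega)}\le C(D+\delta),\tag{A.3}$$
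*and $\mathrm P\{v(X')-v(X)\ge\sigma\}\ge\sigma^2/20$ for independent copies $X,X'$.*

*Proof. The fit.* We use Theorem 3.3 of Bartlett, Bousquet and Mendelson (2005), combined with Dudley's entropy bound, in the following form. Let a uniformly bounded class of functions $g$ satisfy $Pg^2\le CPg$. Suppose that its uniform $L^2$ entropy at radius $x\le1$ is at most
$$C\{x^{-1/(r-1)}+s\log(ep)+s\log(2/x)\}.$$
Then, with probability at least $1-C/n$, every $g$ in the class satisfies $|P_ng-Pg|\le Pg/2+C\gamma_n^2\ell$.

Apply this to the differences between the contrast of Step 1 at $\theta$ and at the truth $\theta_0$. Their means are
$$Pg=\mathrm E\|\Psi_\theta(\cdot,X)-\Psi_{\theta_0}(\cdot,X)\|^2_{W^1(I)}.$$
The bound $Pg^2\le CPg$ holds because the conditional density of $Y$ is bounded on $I$.

The contrast is Lipschitz in $v$, and in $(h,G)$ for the $C^1$ norm on compact sets. A ball of $W^r$ has $C^1$ entropy $O(x^{-1/(r-1)})$ [Birman and Solomjak (1967)]. The functions $v$ form a union of at most $(ep)^s$ bounded VC-subgraph classes of dimension $O(s)$. Hence the entropy condition holds. The same VC bound controls the sample means of $v$ and $v^2$ uniformly to $o_P(\delta)$.

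It follows that $\theta_0\in\mathcal S$, and that each member has $Pg\le C\delta^2$, $|\mathrm Ev|\le C\delta$ and $|\operatorname{Var}v-\sigma^2|\le C\delta$. By (A.1),
$$\rho(u,x)=F^{-1}\{\Psi_{\theta_0}(y,x)\}-F^{-1}\{\Psi_\theta(y,x)\},\qquad y=h^{-1}\{u+v(x)\}.$$
This gives the first bound in (A.2), even on the larger interval $[-Z-12,Z+12]$. Finally, $v(X')-v(X)$ is symmetric, is bounded by $3$, and has second moment at least $1.9\sigma^2$. This gives the last claim of the lemma.

*The index.* By that claim and Markov's inequality, there are points $x_0,x_1$ with $t=v(x_1)-v(x_0)\ge\sigma$ at which $\rho(\cdot,x_0)$ and $\rho(\cdot,x_1)$ have $L^2$ norm $O(\delta)$ on the larger interval. Put $w(x)=v(x)-v(x_0)$ and
$$g_x(u)=\rho\{u-v(x_0),x\}-\rho\{u-v(x_0),x_0\}=\nabla_{w(x)}a(u)-\{\eta(x)-\eta(x_0)\}.$$
Lemma 1 with $\omega=0$ gives
$$t\{\eta(x)-\eta(x_0)\}-w(x)\{\eta(x_1)-\eta(x_0)\}=\int\chi_{w(x)}g_{x_1}-\int\chi_tg_x.$$
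Thus $V$ is within $C\delta$ of $c'+c''v(X)$ in $L^2$, where $c'$ is a constant and $c''=1+\{\eta(x_1)-\eta(x_0)\}/t$.

Since $\mathrm{id}+a$ is increasing, $c''t=\nabla_t(\mathrm{id}+a)-g_{x_1}\ge-g_{x_1}$. Integrating over $[0,1]$ gives $c''\ge-C\delta$. Comparing variances and means now yields $c''=1+O(\delta)$ and $c'=O(\delta)$. Hence $\|\eta\|_2\le C\delta$.

Let $v$ be the truncation of $x^T\tilde\beta$, and put $A=X^T(\beta-\tilde\beta)$. Then $\min(|A|,1/2)\le|\eta|\le|A|$. The Paley–Zygmund inequality and (C2) give $\|\eta\|_2\ge c\min(\|A\|_2,1)$. Therefore $\|\eta\|_4\le L\|A\|_2\le C\delta$.

*The functions $a$ and $b$.* We have $\|a\|_{L^2[-3,3]}\le CD$. Moreover, $\nabla_ta=g_{x_1}+(c''-1)t$ has $L^2$ norm $O(\delta)$ on $[-Z-10,Z+10]$. A bounded number of shifts by $t$ gives the bound on $a$ in (A.3). The bound on $b$ follows from
$$b(u)=\mathrm Ea\{u+v(X)\}-\mathrm E\eta(X)-\mathrm E\rho(u,X).\qquad∎$$

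### A.3. The correction operator

Let $\|f\|_{-1}$ be the supremum of $|\int f\phi|$ over functions $\phi$ supported inside $\Omega$ with $\|\phi\|_{W^1}\le1$. Write $\rho_i=\rho(\cdot,X_i)$, $\eta_i=\eta(X_i)$ and
$$\Lambda=1+\max_{m<M}m/\hat d_m,$$
with $\Lambda=1$ when $M=1$.

**Lemma 3.** *Condition on the candidate and on the predictors in the block. Suppose that $|\mathcal N|\ge\sigma^2N^2/40$. Then:*

(i) *There are constants $\alpha_0,\alpha_1$ with $\alpha_1^2\le CN^{-1}\sum_i\eta_i^2$ such that*
$$\|\mathcal A\rho-(a-\alpha_0-\alpha_1\mathrm{id})\|_{L^2[-Z,Z]}\le CM^{-r}.$$

(ii) *For every array $f$, $\|\mathcal Af\|^2_{L^2[-Z,Z]}\le C\Lambda^2N^{-1}\sum_i\|f_i\|_{-1}^2$.*

(iii) *For $|z|\le Z$, $\operatorname{Var}\{\mathcal A\hat\rho(z)\}\le C\hat\Delta_M/N$.*

*Proof.* (i) Fix $(j,k)$ and put $a^\sharp(u)=a(u)-u(\eta_k-\eta_j)/t$. For $f=\rho$ we have $g_k=\nabla_ta^\sharp$, while $g_i-\nabla_{w_i}a^\sharp$ is constant. These constants contribute nothing, since $\hat\chi_t(\omega)=0$. Lemma 1 therefore gives
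$$\mathcal A^{jk}\rho(z)=\sum_{|\omega|<M}C_\omega(z)-C_0(0),\qquad C_\omega(z)=\frac1t\int\chi_t(u)a^\sharp(z+u)e^{-\mathrm i\omega u}du.$$
The sum is a convolution of $a^\sharp$ with a kernel of bounded support. Its Fourier multiplier is $t^{-1}\sum_{|\omega|<M}\hat\chi_t(\omega-\xi)$.

By Poisson summation, the sum over all $\omega\in(2\pi/t)\mathbb Z$ equals one. The omitted terms total at most $CM^{-r}$ when $|\xi|\le M/2$, and at most $C$ otherwise. So the multiplier differs from one by at most $CM^{-r}(1+|\xi|)^r$. Apply Plancherel's identity after cutting $a^\sharp$ off smoothly outside the interval used. Averaging over $\mathcal N$ proves (i), with $\alpha_1$ the average of $(\eta_k-\eta_j)/t$.

(ii) Apart from its first term, $\mathcal A^{jk}f$ is an average over $i$ of convolutions of $g_i$ and $g_k$ with kernels
$$\psi_i(u)=t^{-1}\chi(u)\sum_\omega\lambda_{i\omega}e^{-\mathrm i\omega u},\qquad N^{-1}\sum_i|\lambda_{i\omega}|^2=1/q_\omega,\tag{A.4}$$
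where $\chi$ is $\chi_t$ or $\chi_{w_i}$. The frequencies are more than $2$ apart, and $q_\omega\ge\hat d_m^2$ for $m=\lfloor|\omega|\rfloor$. By Minkowski's inequality,
$$\Big\{N^{-1}\sum_i|\hat\psi_i(\xi)|^2\Big\}^{1/2}\le C\sum_\omega q_\omega^{-1/2}(1+|\xi+\omega|)^{-3}\le\frac{C\Lambda}{1+|\xi|}.$$

Test $\mathcal A^{jk}f$ against a unit vector of $L^2[-Z,Z]$. By Plancherel's identity, the resulting test functions for the $f_i$ have root mean square $W^1$ norm at most $C\Lambda$. They are supported inside $\Omega$. The first term of $\mathcal A^{jk}f$ produces a test function with bounded $W^1$ norm. Hence
$$\|\mathcal A^{jk}f\|_{L^2[-Z,Z]}\le C\Lambda\Big\{\Big(N^{-1}\sum_i\|f_i\|^2_{-1}\Big)^{1/2}+\|f_j\|_{-1}+\|f_k\|_{-1}\Big\}.$$
Average over $\mathcal N$ and use $|\mathcal N|\ge cN^2$.

(iii) Let $\|\cdot\|_*$ be the norm dual to $W^1(\Omega)$. Parseval's identity for the $t$-periodization of $(\chi\phi)'$ shows that the translates of the kernels (A.4) that occur satisfy
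$$\|\psi_i\|_*^2\le C\sum_\omega|\lambda_{i\omega}|^2/\omega^2.$$
The average of the right side over $i$ is at most $C\hat\Delta_M$.

Now collect the terms involving each observation, in any of the three roles $i,j,k$. Jensen's inequality and $|\mathcal N|\ge cN^2$ give
$$\mathcal Af(z)=N^{-1}\sum_i\int\psi_i^*f_i,\qquad N^{-1}\sum_i\|\psi_i^*\|_*^2\le C\hat\Delta_M.$$

Up to a constant, $\int\psi_i^*\hat\rho_i$ equals $S_i\{h(Y_i)-v_i\}$, where $S_i(u)=\int_u^\infty\psi_i^*/G'$. Multiplication by $1/G'$ is bounded on $W^1(\Omega)$, and integration maps $L^2(\Omega)$ boundedly into $W^1(\Omega)$. By duality, $\|S_i\|_{L^2(\Omega)}$ and the constant values of $S_i$ on either side of $\Omega$ are at most $C\|\psi_i^*\|_*$.

The variable $h(Y_i)-v_i$ has a bounded density on $\Omega$. Thus $\operatorname{Var}\int\psi_i^*\hat\rho_i\le C\|\psi_i^*\|_*^2$. Independence proves (iii). ∎

### A.4. Proof of Theorem 1

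Work on the event of Lemma 2, and condition on everything preceding the current block. Note that $N\ge cn/\ell$. Let $M^*=M_n\wedge K(\gamma_n\ell^5)$, computed from $\mu$.

*The selected cutoff.* A U-statistic of degree two with kernel in $[0,2]$ and mean $d^2$ falls below $d^2/2$ with probability at most $e^{-cNd^2}$ [Hoeffding (1963), Section 5]. Applied to the indicator that a pair differs by at least $\sigma$, this gives $|\mathcal N|\ge\sigma^2N^2/40$ except with probability $C/n$.

Apply the same bound to the kernel $1-\cos\omega(v_i-v_j)$ on a grid of mesh $1/n$ in $[1,n]$. Both $d$ and $\hat d$ are Lipschitz in $\omega$. With (2.1) and (A.2), we obtain, except with probability $C/n$,
$$\hat d_m\ge d_m(V)/2-Cm\delta,\qquad m\le n^{1/(2r)}.$$
For $m<M^*$, it follows from (3.1) that $\hat d_m\ge d_m(\mu)/8\ge m\gamma_n\ell^4$. Since $2^{2r}>64$, the integer $\max(1,\lfloor M^*/2\rfloor)$ satisfies (4.1). Hence $M\ge M^*/3$.

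Condition (4.1) also gives two bounds on $\Lambda$:
$$\Lambda\le2/(\gamma_n\ell^4),\qquad\Lambda\le2M^2\hat\Delta_M^{1/2}\le2n^{1/2+1/r}M^{-r}.$$
Write $r_n=(M^*)^{-r}$. Since $\zeta<1/2-1/r$, for large $n$ we have
$$\Lambda\delta\ell\le2\ell^{-2},\qquad\Lambda\delta^2\ell^2\le Cr_n.\tag{A.5}$$

*The bias.* Let $B(\cdot,X_i)=\mathrm E(\hat\rho_i\mid X_i)-\rho_i$. By (A.1) and Taylor's formula,
$$B=-\frac{\rho\,b'}{1+b'}+O(\rho^2)\quad\text{on }\Omega.$$
Integrating by parts moves the derivative off $b$. Since $W^1(\Omega)$ is an algebra,
$$\|\rho b'/(1+b')\|_{-1}\le C\|\rho\|_{W^1(\Omega)}\|b\|_{L^2(\Omega)}.$$

Next, (A.3) gives $\|\rho(\cdot,x)\|_{L^2(\Omega)}\le C\{D+\delta+|\eta(x)|\}$ for every $x$. Hence the remainder has $\|\cdot\|_{-1}$ norm at most
$$C\|\rho\|^2_{L^2(\Omega)}\le C(D+\delta)\|\rho\|_{L^2(\Omega)}+C\eta^2.$$
Together with (A.2), these bounds give
$$\{\mathrm E\|B(\cdot,X)\|_{-1}^2\}^{1/2}\le C\delta(D+\delta).\tag{A.6}$$

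*One update.* By Markov's inequality, the root mean squares over the block of $\|B\|_{-1}$ and $\eta$ are at most $\ell$ times their population bounds, except with probability $2\ell^{-2}$. Lemma 3 and (A.6) then give
$$h^+=H-\alpha_1h+R,\qquad|\alpha_1|\le C\delta\ell,\qquad\|R\|_{L^2(J)}\le C\{r_n+\Lambda\delta\ell(D+\delta)+\mathcal Z\}.\tag{A.7}$$
Here $\mathcal Z$ is the $L^2[-Z,Z]$ norm of the centered part of $\mathcal A\hat\rho$. The recentering has removed $\alpha_0$. By Lemma 3(iii) and (4.1), the conditional second moment of $\mathcal Z$ is at most $Cr_n^2n/N$.

*The iteration.* On each of the first $T$ blocks, $\mathcal Z\le Cr_n\ell^{3/2}$ except with probability $\ell^{-2}$. All the exceptional events so far have total probability $O(1/\ell)$.

The truth belongs to $\mathcal S$, so Step 4 at most doubles the error, apart from $1/n$. By (A.5) and (A.7), successive errors satisfy
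$$D_{\rm new}\le C(\delta\ell+r_n\ell^{3/2})+C\ell^{-2}D.$$
The initial error is bounded. After $T$ steps, therefore, $D\le C(\delta\ell+r_n\ell^{3/2})$.

On the last block, $N\asymp n$, so $\mathcal Z\le Cr_n$ with probability at least $1-\alpha/2$. By (A.5), both $\Lambda\delta\ell(D+\delta)$ and $|\alpha_1|D$ are at most $Cr_n$. Thus (A.7) gives
$$\|h^+-(1-\alpha_1)H\|_{L^2[0,1]}\le Cr_n,\qquad\alpha_1=o(1).$$
The norm of $H$ on $[0,1]$ is bounded below, so standardizing proves the theorem. ∎

### A.5. Proof of Theorem 2(i)

*The hypotheses.* Put $M=M_n+1$, and choose $\omega_m\in[m,m+1]$ attaining $d_m$. Define
$$\sigma_m=\{m\max(d_m,n^{-1/2})\}^{-1},\qquad\Sigma=\sum_{m<M}\sigma_m^2.$$
If some $d_m<n^{-1/2}$ with $m<M$, then $\Sigma\ge n/M^2$. Otherwise $\Sigma=\Delta_M-1\ge\Delta_M/2$. In both cases $\Sigma\ge nM^{-2r}/2$.

Fix a large absolute integer $m_0$. Partition the indices $m<M$ into the singletons below $m_0$ and the residue classes modulo $m_0$ among the rest. One part $\mathcal M$ carries at least $\Sigma/(2m_0)$ of the sum. For all real coefficients $x_m$,
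$$\operatorname{dist}_{L^2[0,1]}\Big(\sum_{m\in\mathcal M}x_m\cos\omega_mz,\ \text{affine functions}\Big)\ge c\Big(\sum x_m^2\Big)^{1/2}.\tag{A.8}$$
For a singleton, this follows by compactness. For a residue class, use a smooth symmetric bump on $[0,1]$ as a weight. The Gram matrix of $1$, $z-1/2$ and the cosines is then diagonal up to an operator norm error $O(m_0^{-2})$. The same Gram bound, with a bump that majorizes a given unit interval, shows that such trigonometric sums, with arbitrary phases, have $L^2$ norm at most $C(\sum x_m^2)^{1/2}$ on that interval.

For a small constant $c_*$, let $\lambda_m=c_*M^{-r}\sigma_m/\sqrt\Sigma$. For $\iota\in[-1,1]^{\mathcal M}$, define
$$a_\iota(z)=\sum_{m\in\mathcal M}\iota_m\lambda_m\cos\omega_mz,\qquad b_\iota(u)=\mathrm Ea_\iota(u+V),$$
$$H_\iota=\mathrm{id}+a_\iota,\qquad F_\iota=F_0\circ(\mathrm{id}+b_\iota)^{-1}.$$
We have $\omega_m\le M$ and $\sum\lambda_m^2\le c_*^2M^{-2r}$, so these pairs lie in $\mathcal P_0$. Also
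$$md_m\lambda_m\le2c_*/\sqrt n,\qquad\sum_{m\in\mathcal M}\lambda_m^2\ge c_*^2M^{-2r}/(2m_0).\tag{A.9}$$

*Separation.* Up to a factor bounded above and below, $H_\iota^\circ-H_{\iota'}^\circ$ equals $a_\iota-a_{\iota'}$ plus an affine function plus $x\,a_{\iota'}$, where $|x|\le C\|a_\iota-a_{\iota'}\|_{L^2[0,1]}$. For small $c_*$, (A.8) therefore gives
$$\|H_\iota^\circ-H_{\iota'}^\circ\|^2_{L^2[0,1]}\ge c\sum\lambda_m^2(\iota_m-\iota'_m)^2.\tag{A.10}$$

*Hellinger distances.* Given $V=v$, the variable $Y-v$ has distribution function $F_0\circ\phi$, where
$$\phi(u)+b_\iota\{\phi(u)\}=u+a_\iota(u+v).$$
Here $1/2\le\phi'\le2$. Put $\rho_\iota(u,v)=a_\iota(u+v)-b_\iota(u)$. The displayed equation implies $\|\phi-\mathrm{id}\|_{C^1}\le C\|\rho_\iota\|_{C^1}$.

The $m$th term of $\rho_\iota$ is the real part of
$$\iota_m\lambda_me^{\mathrm i\omega_mu}(e^{\mathrm i\omega_mv}-\mathrm Ee^{\mathrm i\omega_mV}).$$
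By (A.9), its $C^1$ norm has root mean square at most $Cc_*/\sqrt n$ over $V$. Hence the $C^1$ norm of $\rho_\iota$ has root mean square at most $Cc_*M/\sqrt n$.

Let a dot denote differentiation in $\iota_m$. Then
$$\dot\phi=\frac{\dot\rho+\dot b-\dot b\circ\phi}{1+b'_\iota\circ\phi},\qquad\|\dot\phi\|_{C^1}\le C\{\|\dot\rho\|_{C^1}+m^2\lambda_m\|\rho_\iota\|_{C^1}\}.$$
Since $m^2\lambda_mM\le M^{3-r}\le1$, the last expression has root mean square at most $Cc_*/\sqrt n$.

The logistic law has finite Fisher information, so the $\iota_m$-derivative of $\{(F_0'\circ\phi)\phi'\}^{1/2}$ has $L^2$ norm at most $C\|\dot\phi\|_{C^1}$. Thus neighboring vertices of $\{-1,1\}^{\mathcal M}$ are at Hellinger distance at most $Cc_*/\sqrt n$. For small $c_*$, the total variation distance between their $n$-sample laws is at most $1/10$.

*Conclusion.* Take a uniform prior on the vertices. Any estimator of $\iota$ misses each sign with probability at least $0.45$. Its Hamming error with weights $\lambda_m^2$ is at most $\sum\lambda_m^2$ and has mean at least $0.45\sum\lambda_m^2$. It therefore exceeds $\frac14\sum\lambda_m^2$ with probability at least $1/4$. Apply this to the vertex nearest to $\hat H$, and use (A.9) and (A.10). ∎

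### A.6. Proof of Theorem 2(ii)

The upper bound is Theorem 1. Part (i), applied to a design with $X_1\sim\mu$ and the other predictors zero, gives $R_n(\mu)\ge cM_n^{-r}$. It remains to prove the bound involving $K$.

*A design in $\mathcal C(\mu)$.* Choose small constants $c_2\ll c_1$, and put $\tau=c_1\gamma_n$ and $m=K(c_2\gamma_n)$. Let $V\sim\mu$. By (2.2), $V$ is within $3c_2\gamma_n$ in $L^2$ of a lattice with frequency in $[m,m+1]$.

Round $V$ to the nearest point of this lattice lying in $[-3/4,3/4]$. Such a point exists for large $n$, and the restriction multiplies the rounding error by at most five. Center and rescale the result to have variance $\sigma^2-\tau^2$. This gives a variable $V_0$ with
$$\|V-V_0\|_2\le C(c_2\gamma_n+\tau^2)\le\tau/2,\qquad|V_0|\le3/4+o(1).$$
It lives on a lattice $v_0+2\pi\mathbb Z/\omega_0$ with $m/2\le\omega_0\le3m$.

Let $X_1=V_0$, and let $X_2,\dots,X_p$ be independent random signs, independent of $X_1$. Put $k=s-1$, and form $k$ disjoint groups of $q=\lfloor(p-1)/k\rfloor$ sign predictors. For a set $S$ containing one predictor from each group, take the index
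$$V_S=V_0+U_S,\qquad U_S=\tau k^{-1/2}\sum_{j\in S}X_j.$$
Since $|U_S|\le\tau\sqrt s=o(1)$, we have $|V_S|\le1$ and $\operatorname{Var}V_S=\sigma^2$. The predictors are independent and have kurtosis at most $2/\sigma^2$, so (C2) holds.

For $1\le\omega\le n^{1/(2r)}+1$, we have $\omega\tau\le1$. Hence $d(\omega;U_S)^2\ge1-e^{-\omega^2\tau^2}\ge\omega^2\tau^2/4$. By (2.1) and independence,
$$d(\omega;\mu)\le d(\omega;V_0)+d(\omega;U_S)\le2d(\omega;V_S).$$
Thus (3.1) holds.

*Two transformations.* Let $a(z)=c_*\omega_0^{-r}\cos\omega_0(z-v_0)$ and $b(u)=a(u+v_0)$. Compare the pairs
$$(\mathrm{id},F_0)\qquad\text{and}\qquad(\mathrm{id}+a,\ F_0\circ(\mathrm{id}+b)^{-1}).$$
For small $c_*$, both lie in $\mathcal P_0$. As in (A.10), their standardized transformations differ by at least $cm^{-r}$.

With the index $V_0$ in place of $V_S$, the two pairs give the same data law $P_*$, because $a(u+V_0)=b(u)$. We show that, for either pair, the uniform mixture over $S$ of the $n$-sample laws approaches $P_*^n$ in total variation.

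Let $f$ be the error density of the pair. Since $r\ge4$, the first three derivatives of $\log f$ are bounded. The likelihood ratio of one observation relative to $P_*$ is therefore
$$L_S=\frac{f(\varepsilon-U_S)}{f(\varepsilon)}=1+U_Sl_1(\varepsilon)+U_S^2l_2(\varepsilon)+O(|U_S|^3),$$
with bounded functions $l_1,l_2$. Here $\varepsilon$ is the error under $P_*$, which is independent of the predictors.

In the product $(L_S-1)(L_{S'}-1)$, the cubic terms have mean zero because $(U_S,U_{S'})$ is symmetric. Also $\mathrm EU_S^4\le3\tau^4$. Hence
$$\mathrm E_*L_SL_{S'}\le1+C\tau^2|S\cap S'|/k+C\tau^4.$$
For independent $S,S'$, the overlap is binomial with parameters $k$ and $1/q$. The chi-square divergence of the mixture from $P_*^n$ therefore satisfies
$$1+\chi^2\le\exp\{Cn\tau^4+(k/q)e^{Cn\tau^2/k}\}.$$

By (C1), $n\tau^4\to0$. By (C4), $n\tau^2/k\le Cc_1^2\log p$ and $k/q\le2s^2/p\le2p^{2\zeta-1}$. For small $c_1$, it follows that $\chi^2\to0$.

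The two mixtures are thus asymptotically indistinguishable. Every estimator has loss at least $cm^{-r}$ with probability at least $1/2-o(1)$ under some member of $\mathcal C(\mu)$. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* Suppose that the series converges. Then $M_n\asymp n^{1/(2r)}$ and $d_m\ge c/m$, with constants depending on $\mu$. Hence $K(x)\ge cx^{-1/2}$. Since $\gamma_n\ell^5\le n^{-1/4}$ for large $n$, the second cutoff is at least $cn^{1/8}\ge cn^{1/(2r)}$. Theorem 2 gives the root-$n$ rate.

Suppose that the series diverges. Either $M_n$ is bounded, or $\sqrt nM_n^{-r}\ge\Delta_{M_n}^{1/2}\to\infty$. In both cases $\sqrt nR_n(\mu)\to\infty$. ∎

*Corollary 2.* Put $\sigma'=(\sigma^2-\tau^2)^{1/2}$. For $\omega\le n^{1/(2r)}+2$,
$$d(\omega)^2\asymp\sin^2(\omega\sigma')+\omega^2\tau^2.$$
Thus $d_m\ge cm\tau$ in this range, and $d_{m_1}\le C\tau$ for the bounded index $m_1=\lfloor\pi/\sigma'\rfloor$. It follows that $\Delta_M\asymp\tau^{-2}$ for $M>m_1$ in this range.

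If $\tau\ge C\gamma_n\ell^5$, then $K(\gamma_n\ell^5)\ge M_n$ and $M_n^{-r}\asymp1/(\tau\sqrt n)$. If $\tau/\gamma_n$ is below a sufficiently small constant, then $K(c\gamma_n)\le m_1$. Apply Theorem 2. ∎

*Corollary 3.* The formula $d(\omega)=2^{-1/2}\|e^{\mathrm i\omega(V-V')}-1\|_2$ shows that $d$ is even and subadditive. In particular, $\nu<\infty$ excludes positive zeros of $d$. Fix $\nu'>\nu$. Then $d(\omega)\ge c\omega^{-\nu'}$ for $\omega\ge1$, so $K(x)\ge cx^{-1/(\nu'+1)}$.

By subadditivity, two frequencies at which $d\le x$ are either less than one apart or at least $cx^{-1/\nu'}$ apart. Hence, for $x\ge cN^{-\nu'}$, at most $CNx^{1/\nu'}$ indices $m\in[N,2N]$ have $d_m\le x$. Summing over dyadic values of $x$ and $N$ gives $\Delta_M\le CM^{2\nu'-2}$. Therefore $M_n\ge cn^{1/\{2(r+\nu'-1)\}}$. Letting $\nu'\downarrow\nu$ shows that the lower limit is at least the stated minimum.

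For $\nu=1$, the minimum equals $1/2$, and the reverse inequality follows from $M_n^{-r}\ge n^{-1/2}$.

For $\nu>1$, take $1<\nu'<\nu$ and $\kappa'>\kappa$. Infinitely many $m$ satisfy $d_m\le m^{-\nu'}$. For such $m$, we have $M_n\le m$ at $n=\lfloor m^{2(r+\nu'-1)}\rfloor$. For large such $m$, we also have $K(c\gamma_n)\le m$ at $n=\lfloor m^{(\nu'+1)/\kappa'}\rfloor$. Apply the lower bound of Theorem 2 along these two sequences, and let $\nu'\uparrow\nu$ and $\kappa'\downarrow\kappa$. ∎
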